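\documentclass[10pt]{article}

\usepackage{amsmath,amssymb,amsthm,fullpage}

\numberwithin{equation}{section}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\C}{\mathbb{C}}
\newcommand{\calH}{\mathcal{H}}
\newcommand{\ket}[1]{\left| #1 \right\rangle}
\newcommand{\bra}[1]{\left\langle #1 \right|}
\newcommand{\rgen}{R^{\rm gen}}
\newcommand{\rsep}{R^{\rm sep}}
\newcommand{\atree}{\alpha^{\rm tree}}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title{The densest satisfiable instances of quantum $k$-SAT}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A quantum $k$-SAT formula places a forbidden vector on each edge of a $k$-uniform hypergraph whose $n$ vertices are qubits. For generic vectors, satisfiability depends only on the hypergraph, and we ask how many edges a generically satisfiable hypergraph can have. Allowing repeated edges, we show that it has at most $(2^k-1)n/k$, and that equality holds exactly when the qubits form disjoint groups of $k$ with $2^k-1$ edges on each group. For comparison, the first moment bound allows about $(2^k\ln 2)\,n$ edges. The theorem extends to qudits and to edges of mixed sizes. Forbidding repeated edges changes the maximum density only by a factor $1-O(k^{-1/3})$. We also bound the rank of every hypertree from below, which shows that for $k\ge3$ the gadget method of Bravyi, Moore and Russell cannot reach the density $(2^k-1)/k$ with hypertree gadgets. Our upper bound works by removing one qubit at a time, dividing its clauses between its basis states so that every branch stays overconstrained.
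\end{abstract}

\section{Introduction}
\label{sec:intro}

An instance of quantum $k$-SAT~\cite{bravyi} consists of a $k$-uniform hypergraph $G$ with $n$ vertices and $m$ edges, a qubit at each vertex, and a nonzero vector $\ket{f_e}$ on the qubits of each edge $e$. A state $\ket{\psi}$ of all $n$ qubits \emph{satisfies} the formula if
\[
\big(\bra{f_e}\otimes I\big)\ket{\psi}=0 \quad\text{for every edge } e .
\]
These states form a subspace, whose dimension is the \emph{rank} of the formula. The rank is positive exactly when the corresponding local Hamiltonian is frustration-free. Throughout, edges may be repeated, and each copy carries its own vector. A hypergraph without repeated edges is \emph{simple}.

Laumann et al.~\cite{laumann} observed that almost every choice of the vectors gives the same rank $\rgen(G)$, and that no choice gives less. We call $G$ \emph{satisfiable} if $\rgen(G)>0$, or equivalently if every formula on $G$ has a nonzero satisfying state. They also proved the first moment bound $\rgen(G)\le 2^n(1-2^{-k})^m$. Hence the density $\alpha=m/n$ of any satisfiable hypergraph obeys
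\begin{equation}
\label{eq:first}
\alpha\le\frac{\ln 2}{-\ln(1-2^{-k})}\sim 2^k\ln 2 ,
\end{equation}
which is $5.191$ for $k=3$. We know of no better bound that has been stated for all hypergraphs.

Bravyi, Moore and Russell~\cite{bmr} improved~\eqref{eq:first} for random hypergraphs by cutting them into small hypertrees, called sunflowers and nosegays, whose ranks they could evaluate. They obtained $3.594$ for $k=3$, and about $0.573\cdot2^k$ in general. Their argument for general $k$ has an unusual feature: it needs randomness only to ensure that edges rarely share two vertices. It is thus very nearly a theorem of extremal combinatorics, and one can ask what the best theorem of that kind would be.

Later work has concentrated on random hypergraphs, on special graphs, and on sufficient conditions. The quantum local lemma~\cite{aks} shows that random hypergraphs are satisfiable up to density $\Omega(2^k/k^2)$, and Sattath et al.~\cite{smlm} sharpened this lemma to a quantum form of Shearer's condition. That condition is tight if the local dimensions may be chosen large~\cite{hlsz}, but for qubits it is not necessary. Chains and trees of qudits were treated in~\cite{movassagh,coudron}. Closest to our work, Ravelomanana~\cite{rav} recently proved that random hypergraphs are unsatisfiable with high probability above a density $\alpha_\star(k)\sim2^k/k$, where $\alpha_\star(3)\approx1.947$. His proof tracks the rank lost when a clause is placed on a uniformly random set of qubits.

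In this paper we determine the maximum density. For every $k$, every satisfiable $k$-uniform hypergraph has
\begin{equation}
\label{eq:main}
\alpha\le\frac{2^k-1}{k} ,
\end{equation}
with equality exactly when it consists of disjoint edges, each repeated $2^k-1$ times, that cover all the vertices. In particular, \emph{every} 3-uniform hypergraph of density above $7/3$ is unsatisfiable. More generally, if the vertices are qudits of dimension at least $2$, the edges have arbitrary sizes, and $Q_e$ is the dimension of the Hilbert space of $e$, then satisfiability implies
\begin{equation}
\label{eq:general}
\sum_e\frac{|e|}{Q_e-1}\le n .
\end{equation}
We do not improve the bound for random hypergraphs, since $\alpha_\star(k)$ is slightly below $(2^k-1)/k$. Rather, we show that the same leading term holds with no assumption on the hypergraph, and that in this generality it is the truth.

Two further results complete the picture. First, repeated edges do not matter to leading order: we construct simple satisfiable hypergraphs of density $(1-O(k^{-1/3}))\,2^k/k$. Second, no partition into hypertrees can prove unsatisfiability by the gadget lemma of~\cite{bmr} at densities up to
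\[
\atree_k=\frac{\ln2}{-\ln(1-2^{1-k})}\sim 2^{k-1}\ln 2 .
\]
This is $2.409$ for $k=3$, and it exceeds $(2^k-1)/k$ for all $k\ge3$.

To prove~\eqref{eq:general}, we choose forbidden vectors that make one vertex classical. The formula then breaks into branches, one for each value of that vertex, and a single generic choice of the remaining vectors is optimal for all branches at once. We may therefore treat each branch adaptively. The idea of bounding the generic rank by a special choice of vectors comes from~\cite{laumann,bmr}, and slicing off one qubit is also the inductive step in the rank inequality of~\cite{rav}. Our use of a potential function in a splitting game is in the tradition of Erd\H{o}s and Selfridge~\cite{es} and Spencer~\cite{spencer}. The main work is to show that the left side of~\eqref{eq:general} absorbs all the rounding errors in this game.

\section{Full blocks}
\label{sec:blocks}

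We begin with the case $k=2$, where the answer can be read off from known results. A connected multigraph on qubits is satisfiable if and only if it has $m\le n$ or is a triple edge~\cite[Theorem~1]{bmr}. So the densest satisfiable multigraphs are disjoint unions of triple edges, with density $3/2$.

The triple edge has an analogue in every setting. Give each vertex $v$ a dimension $q_v\ge2$, let edges be arbitrary nonempty sets of vertices, and put $Q_e=\prod_{v\in e}q_v$. Formulas, ranks and satisfiability are defined as before. A \emph{full block} is a set $e$ together with $Q_e-1$ copies of the edge $e$. It is satisfiable, since $Q_e-1$ vectors cannot span a space of dimension $Q_e$. Taking tensor products, any disjoint union of full blocks is satisfiable too.

Define the \emph{mass} of an edge, the \emph{weighted degree} of a vertex, and the \emph{weight} of $G$ by
\[
x_e=\frac1{Q_e-1},\qquad D(v)=\sum_{e\ni v}x_e,\qquad W(G)=\sum_vD(v)=\sum_e|e|\,x_e .
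\]
In a disjoint union of full blocks every vertex has $D(v)=1$, so $W(G)=n$. Our aim is to show that nothing satisfiable is heavier.

It is convenient to prove more. Let $\rsep(G)$ be the minimum rank over formulas whose forbidden vectors are all \emph{separable}, that is, tensor products of one-vertex vectors. Then
\[
\rgen(G)\le\rsep(G),
\]
and we will assume only that $\rsep(G)>0$. This assumption is strictly weaker than satisfiability. For example, a triple edge with one pendant edge has $\rgen=0$ by the classification above, but the pendant qubit can satisfy a separable clause by itself.

\section{Splitting a vertex}
\label{sec:split}

Fix a vertex $v$ of dimension $q=q_v$, and partition the edges containing $v$ into classes $E_1,\dots,E_q$, some of which may be empty. The $i$th \emph{branch} $G_i$ is the hypergraph on the other $n-1$ vertices whose edges are the edges of $G$ that avoid $v$, together with $e\setminus\{v\}$ for each $e\in E_i$. If $\{v\}\in E_i$, then $G_i$ has an empty edge. A clause on the empty set is a nonzero scalar, which only the zero vector satisfies, so such a branch has rank $0$.

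\begin{lemma}
\label{lem:split}
For every such partition, $\rsep(G)\le\sum_{i=1}^q\rsep(G_i)$.
\end{lemma}

\begin{proof}
For every edge $e$ of $G$, take a separable covector $\bra{g_e}$ on $e\setminus\{v\}$, and regard the coordinates of its one-vertex factors as variables. These covectors define a formula on each $G_i$. Its satisfying subspace is the kernel of a matrix whose entries are polynomials in the variables. The kernel therefore has its minimum dimension $\rsep(G_i)$ wherever a certain nonzero polynomial, a minor of that matrix, does not vanish. A product of nonzero polynomials is nonzero, so we can fix nonzero covectors $\bra{g_e}$ that attain the minimum in all $q$ branches simultaneously.

Now define a formula on $G$, using an orthonormal basis $\ket1,\dots,\ket q$ at $v$, by
\[
\bra{f_e}=\begin{cases}\bra{g_e}&\text{if } v\notin e,\\ \bra{i}\otimes\bra{g_e}&\text{if } e\in E_i.\end{cases}
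\]
A state $\sum_i\ket i\otimes\ket{\psi_i}$ satisfies it if and only if each $\ket{\psi_i}$ satisfies the formula on $G_i$. Its rank is thus $\sum_i\rsep(G_i)$.
\end{proof}

This argument is not available for classical SAT, where the signs that refute one branch may fail to refute another.

To see how we will use the lemma, suppose that a qubit lies in $d$ edges of size $k\ge2$. If we divide them evenly, each branch keeps at least $\lfloor d/2\rfloor$ of them, and these now have size $k-1$. Since
\[
\frac{\lfloor d/2\rfloor}{2^{k-1}-1}\ge\frac d{2^k-1}\qquad\text{whenever } d\ge2^k-1,
\]
removing a qubit of weighted degree at least $1$ does not decrease the sum of the other weighted degrees. However, the branches are no longer uniform. To continue, we must divide edges of many different sizes.

\section{Balancing the branches}
\label{sec:balance}

The next lemma concerns packing items into bins. Each item has a size and a mass, and the \emph{load} of a bin is the total size of its items. We write $y^+=\max(y,0)$.

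\begin{lemma}
\label{lem:balance}
Let $q\ge2$. Suppose that $d\ge0$ items have sizes $0<a_e\le1$ and masses $x_e>0$, and that $x_e\le a_e/q$ whenever $a_e<1$. Put $x=\sum_ex_e$ and
\[
\Lambda=\frac1q\sum_ea_e\big(1-(q-1)x_e\big)-(1-x)^+ .
\]
Then the items can be distributed among $q$ bins so that every load is at least $\Lambda$. Moreover, every load can be made strictly greater than $\Lambda$, unless $x=1$, all the sizes are equal, and $d\equiv-1\pmod q$.
\end{lemma}

\begin{proof}
We use Graham's rule~\cite{graham}: take the items in order of nonincreasing size, and put each one in a bin whose current load is smallest. Number the bins so that their final loads are $L+\eps_i$, with $0=\eps_1\le\dots\le\eps_q$, and let $T=\sum_i\eps_i$. Since $qL=\sum_ea_e-T$, we have
\begin{equation}
\label{eq:gap}
q(L-\Lambda)=(q-1)\sum_ea_ex_e+q(1-x)^+-T .
\end{equation}
If $T=0$ this is positive, so assume that $T>0$.

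When a bin received its last item its load was the smallest, and so was at most $L$. Hence the last item in bin $i$, and therefore every item in bin $i$, has size at least $\eps_i$. Let $a$ be the size of the last item in bin $q$, and put $\delta=a-\eps_q\ge0$. Just before that item was placed, every bin had load at least $L-\delta$.

Call an item \emph{small} if $a_e<a$. The small items were all placed later, so none is in bin $q$, and those in bin $i<q$ have total size at most $\eps_i+\delta$. Each of these has $a-a_e\le a-\eps_i$ and $x_e\le a_e/q$. Therefore
\[
\Gamma:=\sum_{e\text{ small}}(a-a_e)\,x_e\le\frac1q\sum_{i=1}^{q-1}(a-\eps_i)(\eps_i+\delta).
\]
The term $i=1$ of the last sum is $a\delta\le\delta=a-\eps_q$. For $1<i<q$ the term is at most $a-\eps_i$, because $\eps_i+\delta\le a\le1$. Thus
\[
0\le q\Gamma\le Y,\qquad\text{where}\quad Y=\sum_{i=2}^q(a-\eps_i)=(q-1)a-T .
\]
We also have $\sum_ea_ex_e\ge ax-\Gamma$, and this is strict if some item has size greater than $a$. Substituting into~\eqref{eq:gap} gives
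\[
q(L-\Lambda)\ge\frac Yq+\Big[(q-1)\,a\,(x-1)+q(1-x)^+\Big].
\]
As $0<a\le1$, the bracket is positive if $x\ne1$ and zero if $x=1$. So $L\ge\Lambda$.

Suppose that $L=\Lambda$. Then $x=1$, no item is larger than $a$, and $Y=0$. It follows that $\Gamma=0$, so no item is small, and all the sizes equal $a$. It also follows that $\eps_i=a$ for all $i\ge2$. Each of these $q-1$ bins then holds one more item than bin $1$, so $d\equiv-1\pmod q$.
\end{proof}

We apply this to the edges containing a vertex $v$, with $q=q_v$. The mass of $e$ is $x_e$, so that $x=D(v)$. The size of $e$, as an item, is the weight it contributes to its branch:
\[
a_e=\frac{|e|-1}{Q_e/q-1}\qquad\text{if } |e|\ge2 .
\]
For $e=\{v\}$ we set $a_e=1$.

\begin{lemma}
\label{lem:weight}
These items satisfy the hypotheses of Lemma~\ref{lem:balance}. For any partition $E_1,\dots,E_q$ with loads $L_1,\dots,L_q$, every branch $G_i$ without an empty edge has
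\[
W(G_i)=W(G)-\max\big(1,D(v)\big)+(L_i-\Lambda).
\]
\end{lemma}

\begin{proof}
If $|e|\ge2$, then $Q_e/q\ge2^{|e|-1}\ge|e|$, so $0<a_e\le1$. Also
\[
x_e=\frac1{Q_e-1}\le\frac{|e|-1}{Q_e-q}=\frac{a_e}q .
\]
This verifies the hypotheses. Next, $1-(q-1)x_e=(Q_e-q)/(Q_e-1)$, and so
\[
\frac{a_e}q\big(1-(q-1)x_e\big)=(|e|-1)\,x_e .
\]
This identity holds for $e=\{v\}$ as well, since both sides vanish. Summing it over the edges at $v$ gives
\[
\Lambda=\sum_{e\ni v}|e|\,x_e-x-(1-x)^+=\sum_{e\ni v}|e|\,x_e-\max(1,x).
\]
The lemma follows because $W(G_i)=W(G)-\sum_{e\ni v}|e|\,x_e+L_i$.
\end{proof}

\section{Upper bound on the density}
\label{sec:upper}

We can now prove our main result.

\begin{theorem}
\label{thm:main}
Let $G$ be a hypergraph on $n\ge1$ vertices of dimensions $q_v\ge2$, with nonempty and possibly repeated edges. If $\rsep(G)>0$, and in particular if $G$ is satisfiable, then
\[
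\sum_e\frac{|e|}{Q_e-1}\le n .
\]
Equality holds if and only if $G$ is a disjoint union of full blocks.
\end{theorem}

\begin{proof}
We prove the inequality $W(G)\le n$ by induction on $n$. If $n=1$, positive rank means that there are at most $q_v-1$ edges, so $W(G)\le1$, with equality only for a full block.

Let $n\ge2$, and suppose that $W=W(G)>n$. Choose a vertex $v$ of minimum weighted degree, so that $\max(1,D(v))\le W/n$. Partition its edges as in Lemma~\ref{lem:balance}. By Lemma~\ref{lem:split}, some branch has $\rsep(G_i)>0$. This branch has no empty edge, so Lemma~\ref{lem:weight} gives
\[
W(G_i)\ge W-W/n>n-1 .
\]
This contradicts the induction hypothesis.

We turn to the case of equality. Disjoint unions of full blocks have $W(G)=n$, as we saw in Section~\ref{sec:blocks}. Conversely, suppose that $\rsep(G)>0$, $W(G)=n$ and $n\ge2$. Let $v$ be any vertex with $D(v)\le1$. No partition of its edges has all loads greater than $\Lambda$, since otherwise a branch of positive rank would have weight greater than $n-1$. So we are in the exceptional case of Lemma~\ref{lem:balance}, and in particular $D(v)=1$. Thus no weighted degree is less than $1$, and their average is $1$. Together with the case $n=1$, this proves the following.
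\begin{itemize}
\item[($*$)] If a hypergraph has $\rsep>0$ and its weight equals its number of vertices, then all its weighted degrees are $1$.
\end{itemize}

The exceptional case therefore occurs at every vertex $v$ of $G$. Writing $q=q_v$, the vertex lies in $d=qs+q-1$ edges for some $s\ge0$, all of them have the same value $a_e=a$, and $\Lambda=sa$. We claim that these edges are all copies of one set.

If $s=0$, then $q-1$ edges have total mass $1$. An edge at $v$ has mass at most $1/(q-1)$, with equality only if it is $\{v\}$, so the claim holds.

If $s\ge1$, let $E_1$ be \emph{any} $s$ of the edges at $v$, and give $s+1$ edges to each of the other classes. Each branch $G_i$ with $i\ge2$ has an empty edge or has weight $n-1+a$, so $\rsep(G_i)=0$. Hence $\rsep(G_1)>0$ by Lemma~\ref{lem:split}, and $W(G_1)=n-1$ by Lemma~\ref{lem:weight}. By~($*$), every vertex has weighted degree $1$ in $G_1$, whichever edges we chose for $E_1$. Now suppose that two edges $e,e'$ at $v$ differ, say with $u\in e\setminus e'$. Since $1\le s<d$, we can choose $E_1$ to contain $e$ but not $e'$. Replacing $e$ by $e'$ in $E_1$ then strictly lowers the weighted degree of $u$ in $G_1$, which is a contradiction.

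So the edges at each vertex $v$ are copies of a single set $e$, and $D(v)=1$ says that there are $Q_e-1$ copies. That is, $G$ is a disjoint union of full blocks.
\end{proof}

For qubits and edges of size $k$, the theorem becomes~\eqref{eq:main}.

\begin{corollary}
\label{cor:qubits}
Let $G$ be a $k$-uniform hypergraph on $n$ qubits with $m$ edges. If $m>(2^k-1)n/k$, then some formula on $G$ with separable forbidden vectors has rank $0$, and so does a generic formula. If $m=(2^k-1)n/k$, the same is true unless $G$ consists of $n/k$ disjoint edges, each repeated $2^k-1$ times.
\end{corollary}

The maximum densities for $k=3$, $4$ and $5$ are thus $7/3$, $15/4$ and $31/5$, where~\eqref{eq:first} gives about $5.19$, $10.74$ and $21.83$.

The span of $r\le Q_e$ independent Haar-random vectors on $e$ is a Haar-random subspace of dimension $r$. Repeated edges therefore describe interactions of higher rank.

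\begin{corollary}
Consider a Hamiltonian $\sum_e\Pi_e$ on $n$ qudits of dimensions at least $2$, where the $\Pi_e$ are independent Haar-random projectors of rank $r_e$ acting on nonempty sets $e$. If it has a zero-energy state with positive probability, then
\[
\sum_e\frac{r_e\,|e|}{Q_e-1}\le n .
\]
In particular, some qudit $v$ has $\sum_{e\ni v}r_e/(Q_e-1)\le1$.
\end{corollary}

The last assertion cannot be made for every qudit, because sunflowers of all degrees are satisfiable~\cite{bmr}.

\section{Simple hypergraphs}
\label{sec:simple}

From now on all vertices are qubits. Full blocks are as far from simple as possible, and one might expect simple hypergraphs to lose at least a constant factor in density. In this section we show that they do not.

The idea is to remove one qubit from each block, and to complete its edges with qubits from a shared pool. The \emph{$(A,B)$-pool} has $A$ pool qubits and $B$ disjoint \emph{cores} of $k-1$ further qubits each. Its edges are the unions of one core with one pool qubit. It is simple and $k$-uniform, with $m=AB$ and $n=(k-1)B+A$.

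\begin{theorem}
\label{thm:simple}
Let $k\ge2$ and $A,B\ge1$. If $\sqrt A+\sqrt B\le2^{k/2}$, then the $(A,B)$-pool is satisfiable. Consequently, as $k\to\infty$ there are simple satisfiable $k$-uniform hypergraphs, with arbitrarily many vertices, of density
\[
\Big(1-3k^{-1/3}+O(k^{-2/3})\Big)\frac{2^k}k .
\]
\end{theorem}

\begin{proof}
We use the recursion behind the quantum local lemma~\cite{aks,smlm}, and solve it in the manner of Heilmann and Lieb's analysis of matching polynomials~\cite{hl}.

Fix a formula, and call each core and each pool qubit a \emph{site}. For a set $U$ of sites, let $\calH_U$ be its Hilbert space, let $V_U\subseteq\calH_U$ be the subspace satisfying the clauses contained in $U$, and put $\rho(U)=\dim V_U/\dim\calH_U$. Thus $\rho(\emptyset)=1$.

Let $u\in U$. We obtain $V_U$ from $\calH_u\otimes V_{U-u}$ by imposing one clause for each site $u'\in U$ of the opposite kind. Contraction with this clause's covector maps $\calH_u\otimes V_{U-u}$ into $V_{U-u-u'}$, since it commutes with the clauses on the remaining sites. So the clause costs at most $\dim V_{U-u-u'}$ dimensions, and
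\begin{equation}
\label{eq:recursion}
\rho(U)\ge\rho(U-u)-2^{-k}\sum_{u'}\rho(U-u-u').
\end{equation}

Put $\sigma=(B/2^k)^{1/2}$ and $\tau=1-\sigma$. Both are positive, and $A/2^k\le\tau^2$. We claim that
\[
\rho(U)\ge\begin{cases}\sigma\,\rho(U-u)&\text{if $u$ is a core,}\\ \tau\,\rho(U-u)&\text{if $u$ is a pool qubit.}\end{cases}
\]
We use induction on $|U|$. If $u$ is a core, the sum in~\eqref{eq:recursion} has at most $A$ terms, each at most $\rho(U-u)/\tau$. So $\rho(U)\ge(1-\tau)\rho(U-u)$. If $u$ is a pool qubit, there are at most $B$ terms, each at most $\rho(U-u)/\sigma$. So $\rho(U)\ge(1-\sigma)\rho(U-u)$. This proves the claim, and hence $\rho(U)>0$ for all $U$.

Finally, let $t=k^{-1/3}$, and for large $k$ take $A=\lfloor(1-t)^22^k\rfloor$ and $B=\lfloor t^22^k\rfloor$. Then
\[
\frac nm=\frac{k-1}A+\frac1B=\frac k{2^k}\big(1+3t+O(t^2)\big).
\]
Disjoint copies of this hypergraph give arbitrarily large examples.
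\end{proof}

\section{A lower bound for hypertree gadgets}
\label{sec:gadgets}

The method of Bravyi, Moore and Russell rests on the following consequence of~\cite[Lemma~2]{bmr}. If the edges of $G$ are partitioned into gadgets $H_j$, where $H_j$ has $t_j$ vertices, then
\begin{equation}
\label{eq:gadget}
\rgen(G)\le2^n\prod_j\frac{\rgen(H_j)}{2^{t_j}} .
\end{equation}
Their gadgets are \emph{hypertrees}, meaning that the incidence graph of vertices and edges is a tree. One might hope to approach~\eqref{eq:main} by using larger hypertrees and better partitions. The next theorem rules this out.

\begin{theorem}
\label{thm:tree}
Let $k\ge2$. Every $k$-uniform hypertree $H$ with $m$ edges has $\rgen(H)\ge2\,(2^{k-1}-1)^m$.
\end{theorem}

\begin{proof}
Put $c=2^{k-1}-1$. Fix a formula on $H$ and a root vertex, and let $\calH'$ be the Hilbert space of the other qubits. For nonzero $u\in\C^2$, let $K_u\subseteq\calH'$ be the space of all $w$ such that $u\otimes w$ is satisfying. We prove two statements by induction on $m$.
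\begin{itemize}
\item[(i)] $\dim K_u\ge c^m$ for every $u$.
\item[(ii)] There are a subspace $X\subseteq\calH'$ and a space $S\subseteq\C^2\otimes X$ of satisfying states such that $\dim X\ge c^m$ and $\dim S\ge\dim X+c^m$.
\end{itemize}
The theorem follows from (ii).

First we show that (i) implies (ii). Choose pairwise nonparallel vectors $u_1,u_2,\dots$, and put $X_j=K_{u_1}+\dots+K_{u_j}$. As $\calH'$ has finite dimension, $X_{j+1}=X_j$ for some $j\ge1$. Let
\[
X=X_j,\qquad S=\sum_{i=1}^{j+1}u_i\otimes K_{u_i} .
\]
Contract the root with a nonzero covector that vanishes on $u_{j+1}$. This maps $S$ onto $X$, and its kernel contains $u_{j+1}\otimes K_{u_{j+1}}$. Together with (i), this gives (ii).

Statement (i) is trivial if $m=0$. Otherwise, consider an edge at the root. Its other $k-1$ vertices are the roots of smaller hypertrees with $m_1,\dots,m_{k-1}$ edges, for which (ii) supplies spaces $X^{(i)}$ and $S^{(i)}$. With the root in the state $u$, the clause on this edge becomes a covector, possibly zero, on these $k-1$ vertices. Contraction with it maps $\bigotimes_iS^{(i)}$ into $\bigotimes_iX^{(i)}$, so its kernel has dimension at least
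\[
\prod_{i=1}^{k-1}\big(\dim X^{(i)}+c^{m_i}\big)-\prod_{i=1}^{k-1}\dim X^{(i)}\ \ge\ (2^{k-1}-1)\prod_{i=1}^{k-1}c^{m_i}=c^{1+\sum_im_i}.
\]
Here we used that the left side is nondecreasing in each $\dim X^{(i)}$, and that $\dim X^{(i)}\ge c^{m_i}$. The tensor product of these kernels, over all the edges at the root, is contained in $K_u$. This proves (i).
\end{proof}

The sunflower with $m$ petals has generic rank $2c^m\big(1+m/(2^k-2)\big)$ by~\cite[Lemma~3]{bmr}. So no hypertree improves on the sunflower by more than a factor linear in $m$.

\begin{corollary}
Let $k\ge3$, and let $G$ be a $k$-uniform hypergraph of density at most $\atree_k$. For every partition of $G$ into hypertrees, the right side of~\eqref{eq:gadget} is at least $1$. Moreover, $\atree_k>(2^k-1)/k$.
\end{corollary}

\begin{proof}
A hypertree with $m_j$ edges has $t_j=(k-1)m_j+1$ vertices, so its factor in~\eqref{eq:gadget} is at least $(1-2^{1-k})^{m_j}$. The right side is therefore at least $2^n(1-2^{1-k})^m$, which is at least $1$ when $m/n\le\atree_k$. For the last claim, $\atree_3>2.4>7/3$. For $k\ge4$, the inequality $-\ln(1-y)\le y/(1-y)$ gives $\atree_k\ge(2^{k-1}-1)\ln2$. This suffices, because $(2^k-1)/(2^{k-1}-1)\le15/7<k\ln2$.
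\end{proof}

\section{Open questions}
\label{sec:open}

Three questions remain.
\begin{itemize}
\item Below the maximum density, do blocks also maximize the rank? That is, does every $k$-uniform hypergraph on qubits with $m\le(2^k-1)n/k$ have
\[
\rgen(G)\le(2^k-km/n)^{n/k}\,?
\]
Disjoint edges of equal multiplicity that cover the vertices attain this value.

\item For simple hypergraphs, is the term $k^{-1/3}$ in Theorem~\ref{thm:simple} of the right order? What is the maximum density of a simple satisfiable 3-uniform hypergraph?

\item If $k$ does not divide $n$, the maximum number of edges lies between $(2^k-1)\lfloor n/k\rfloor$ and $(2^k-1)n/k$. What is the best use of the leftover qubits?
\end{itemize}

\begin{thebibliography}{99}

\bibitem{bravyi} S. Bravyi, Efficient algorithm for a quantum analogue of 2-SAT. Preprint, {\tt quant-ph/0602108}.

\bibitem{laumann} C. R. Laumann, R. Moessner, A. Scardicchio, and S. L. Sondhi, Phase transitions and random quantum satisfiability. \emph{Quantum Inf. Comput.} {\bf 10} (2010). {\tt arXiv:0903.1904}.

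\bibitem{bmr} S. Bravyi, C. Moore, and A. Russell, Bounds on the quantum satisfiability threshold. Proc. Innovations in Computer Science, 2010. {\tt arXiv:0907.1297}.

\bibitem{aks} A. Ambainis, J. Kempe, and O. Sattath, A quantum Lov\'asz local lemma. \emph{J. ACM} {\bf 59} (2012). {\tt arXiv:0911.1696}.

\bibitem{smlm} O. Sattath, S. C. Morampudi, C. R. Laumann, and R. Moessner, When a local Hamiltonian must be frustration-free. \emph{Proc. Natl. Acad. Sci. USA} {\bf 113} (2016). {\tt arXiv:1509.07766}.

\bibitem{hlsz} K. He, Q. Li, X. Sun, and J. Zhang, Quantum Lov\'asz local lemma: Shearer's bound is tight. Proc. STOC 2019.

\bibitem{movassagh} R. Movassagh, E. Farhi, J. Goldstone, D. Nagaj, T. J. Osborne, and P. W. Shor, Unfrustrated qudit chains and their ground states. \emph{Phys. Rev. A} {\bf 82}, 012318 (2010).

\bibitem{coudron} M. Coudron and R. Movassagh, Unfrustration condition and degeneracy of qudits on trees. Preprint, {\tt arXiv:1209.4395}.

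\bibitem{rav} J. B. Ravelomanana, A slice-rank drift bound for random quantum $k$-SAT. Preprint, {\tt arXiv:2607.23847}.

\bibitem{es} P. Erd\H{o}s and J. L. Selfridge, On a combinatorial game. \emph{J. Combin. Theory Ser. A} {\bf 14}, 298--301 (1973).

\bibitem{spencer} J. Spencer, Randomization, derandomization and antirandomization: three games. \emph{Theoret. Comput. Sci.} {\bf 131}, 415--429 (1994).

\bibitem{graham} R. L. Graham, Bounds on multiprocessing timing anomalies. \emph{SIAM J. Appl. Math.} {\bf 17}, 416--429 (1969).

\bibitem{hl} O. J. Heilmann and E. H. Lieb, Theory of monomer-dimer systems. \emph{Comm. Math. Phys.} {\bf 25}, 190--232 (1972).

\end{thebibliography}
\end{document}
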